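# Download Delay Can Break the Characteristic Time Approximation for LRU under Poisson Requests

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a Named Data Networking router, a request is served by the content store, aggregated in the pending interest table, or forwarded upstream. Models of this system replace an LRU store by a cache with a constant timer. We examine this characteristic time approximation in the stationary regime, for independent Poisson requests and insertion at the end of the download.

If all delays are exponential with the same mean $D$, the errors in the hit and forwarding probabilities, summed over the catalogue, are $O(\sqrt{C+\Lambda D(1+\lambda_{\max}D)})$ for every popularity law. Here $C$ is the capacity, $\Lambda$ the total request rate and $\lambda_{\max}$ the largest individual rate.

With constant, content-dependent delays the approximation can fail. For any $\Phi$ we construct three classes of contents such that, as catalogue and store grow in proportion, the forwarding rate is asymptotically at least $\Phi$ times the prediction. Exponential delays with the same means restore the prediction. The example has extreme popularities and a small forwarding probability. The case of one common constant delay remains open in general.

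## I. Introduction

A Named Data Networking (NDN) router [1] has two ways of saving upstream bandwidth. Its Content Store (CS) answers requests for the contents it holds. Its Pending Interest Table (PIT) absorbs requests for contents that are already being downloaded. The models used to evaluate these savings [2]–[5] share one premise: a large Least Recently Used (LRU) store behaves as if every content expired after a fixed time $T_C$ without use. This paper asks whether that premise is correct.

With zero download delay (ZDD) it is a theorem [6], [9], [10]. The LRU order is then determined by the last request times, which are independent across contents. Delay removes this independence. A hit moves a content to the front at once, whereas a miss does so only after the download. The order therefore depends on past evictions, which depend on the past order.

Ahmadi, Roberts, Leonardi and Movaghar [2] observe that the ZDD arguments carry over to a modified policy [5] under an assumption they regard as artificial. They keep the natural policy and check the approximation by simulation. We analyse that natural policy, with independent Poisson requests, and obtain the following results.

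- We give an exact representation of the finite CS-PIT system as a linear system driven by terms that all have the same sign (Lemma 1).
- We bound the error of the approximation for arbitrary popularities. The bound covers a common exponential delay of any mean, and content-dependent delays whose hazard rates are at least some $q>2/(eT_C)$ (Theorem 1).
- We construct systems with three content classes and three constant delays in which the approximation underestimates the stationary forwarding rate by any prescribed factor, however large the cache. The delays may be an arbitrarily small fraction of $T_C$ (Theorem 2).
- In these systems, making the delays exponential without changing their means divides upstream traffic by at least the same factor in the limit (Corollary 2). The approximation depends only on the means and predicts no change.

Sec. II reviews related work and Sec. III defines the system. Sec. IV proves the representation and the error bound. Sec. V constructs the counterexample, and Sec. VI concludes.

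## II. Related Work

The characteristic time approximation is due to Fagin [6] and Che et al. [7], and was further justified by Fricker et al. [8]. Hirade and Osogami [9] proved it asymptotically exact for finitely many classes of Poisson contents, which is the scaling of our counterexample. Jiang, Nain and Towsley [10] treated independent stationary request processes. Under regularity conditions they obtained per-content errors $O(\sqrt{\log C/C})$. All of this work assumes ZDD.

Dehghan et al. [3] analysed timer-based caches with a PIT and used them to approximate LRU. Ahmadi et al. [2] simplified the computation for renewal traffic and added an insertion filter. Dabirmoghaddam et al. [4] use the model with content-dependent delays and describe the characteristic time as known to become deterministic under non-zero delay. Theorem 2 shows that this needs a restriction. Dai et al. [5] update the LRU list when the request arrives, which removes the feedback studied here.

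Elsayed and Rizk [11] give exact results for timer-based hierarchies with delay, and Atre et al. [12] study the latency of aggregated requests. We know of no earlier error bound or large-cache counterexample for LRU with insertion after download.

Several of our tools come from other fields. That a mean-field fixed point can mislead when the dynamics oscillate is known from [13] and, for 802.11, from [14]. The proof of Theorem 1 uses a multiplier in the spirit of Popov and of Zames and Falb [15]. The proof of Theorem 2 uses the standard decomposition of a Volterra resolvent [16] and an averaging argument. It also uses the Freidlin–Wentzell idea of comparing the costs of entering and leaving a region [17].

## III. System Assumptions

### A. CS-PIT Interplay

There are $K$ contents of unit size, and the CS holds $C$ of them, with $1\le C<K$. At any time a content is *cached*, *pending* or *idle*.

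- A request for a cached content is a CS hit and moves it to the front of the LRU list.
- A request for a pending content is a PIT hit and changes nothing.
- A request for an idle content is forwarded, and the content becomes pending. When the download ends, it is inserted at the front of the list. The last content of the list then becomes idle.

This is the LRU system of [2, Sec. IV-A].

### B. Request Process and Download Delays

Requests form independent Poisson processes of rates $\lambda_k>0$. We put $\Lambda=\sum_k\lambda_k$ and $\lambda_{\max}=\max_k\lambda_k$. Each request for $k$ carries an independent positive mark of law $G_k$, which is its download delay if it is forwarded. The mark has finite mean $D_k$ and tail $h_k(t)=G_k((t,\infty))$, $t\ge0$.

With positive probability, all past marks have expired and the next $C$ requests are for contents $1,\dots,C$, each mark expiring before the following request. This leaves the system in a known state. The system is therefore regenerative and has a unique stationary version, determined by past requests. We work with this version on the whole time axis.

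The probabilities of the three outcomes of a request for $k$ are $p^{cs}_{hit}(k)$, $p^{pit}_{hit}(k)$ and $p_{fwd}(k)$. Overall probabilities are their averages with weights $\lambda_k/\Lambda$. Let $I_k(t)$ and $J_k(t)$ indicate that $k$ is idle and pending, respectively. Poisson arrivals see time averages, so by Little's law
$$p_{fwd}(k)=\mathbb E I_k,\qquad p^{pit}_{hit}(k)=\mathbb E J_k=\lambda_kD_k\,\mathbb E I_k .$$

### C. The Characteristic Time Approximation

Suppose contents were evicted a fixed time $T$ after their last hit or insertion. The idle and pending probabilities would be [3]
$$I_k^\circ=\frac1{e^{\lambda_kT}+\lambda_kD_k},\qquad J_k^\circ=\lambda_kD_kI_k^\circ. \tag{1}$$
The approximation uses these values at the unique $T=T_C$ for which
$$\sum_k(1-I_k^\circ-J_k^\circ)=C. \tag{2}$$
We write $p_{fwd}^\circ$ for the resulting overall forwarding probability. The error in the CS hit probability of $k$ is
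$$e_k=|p_{hit}^{cs}(k)-(1-I_k^\circ-J_k^\circ)|=|p_{fwd}(k)-I_k^\circ|+|p_{hit}^{pit}(k)-J_k^\circ| ,$$
so $e_k$ bounds all three errors.

## IV. Performance of non-ZDD LRU

We identify integrable functions on $[0,\infty)$ with measures. Total variation is $\|\cdot\|$, convolution is $*$, and a hat denotes the Laplace transform. In convolutions, $1$ is the unit mass at $0$ and $S$ is the unit mass at $T$. The $L^2$ norm of a random variable is $\|\cdot\|_2$.

### A. An Exact Representation

The *age* of a non-pending content is the time since its last hit or insertion. Ages are almost surely distinct. Let $U(t)$ be the smallest age of an idle content, or $\infty$ if there is none. The approximation amounts to replacing $U(t)$ by $T_C$.

Let $W_k(t,u)$ indicate that $k$ is not pending at $t-u$ and has no request in $(t-u,t]$. Equivalently, $k$ is not pending at $t$ and has age at least $u$. For any fixed $T>0$, put $a_k=\lambda_ke^{-\lambda_kT}$ and
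$$\begin{aligned}
M_k(t)&=I_k(t)-W_k(t,T),\\
X_k(t)&=I_k(t)+J_k(t)-I_k^\circ-J_k^\circ,\\
\eta_k(t)&=W_k(t,T)-e^{-\lambda_kT}(1-J_k(t-T)),\\
\nu_k(t)&=J_k(t)-\lambda_k(h_k*I_k)(t).
\end{aligned}$$
We omit $k$ when a single content is concerned.

**Lemma 1.** *We have $I_k(t)=W_k(t,U(t))$. Hence all $M_k(t)$ are nonnegative if $U(t)\le T$, and all are nonpositive otherwise. Moreover,*
$$(1+aS*h)*(I-I^\circ)=M+\eta-e^{-\lambda T}S*\nu. \tag{3}$$
*If a finite measure $R=1+\Gamma$ satisfies*
$$R*(1+aS*h)=1+\lambda h, \tag{4}$$
*then*
$$X=R*M+N,\qquad N=R*\eta+(1-e^{-\lambda T}S*R)*\nu. \tag{5}$$

*Proof.* An evicted content is older than every cached content, and remains so while it is idle. The idle contents are thus exactly the non-pending contents of age at least $U(t)$. The sign property follows because $W_k(t,u)$ is nonincreasing in $u$.

By (1), $I^\circ=e^{-\lambda T}(1-J^\circ)$. The definitions therefore give
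$$I-I^\circ=M+\eta-e^{-\lambda T}S*(J-J^\circ),\qquad J-J^\circ=\lambda h*(I-I^\circ)+\nu .$$
Substituting the second equation in the first gives (3). The second also gives $X=(1+\lambda h)*(I-I^\circ)+\nu$, and (5) follows from (3) and (4). ∎

**Lemma 2.** *The processes $\eta_k,\nu_k$ have mean zero, and those of different contents are uncorrelated. For $T=T_C$,*
$$\sum_k\mathbb E\eta_k^2\le C+\sum_ke_k,\qquad \mathbb E\nu_k^2\le\lambda_kD_k .$$
*If $\lambda_ks\le1$, their increments over a time $s$ have $L^2$ norm at most $3\sqrt{\lambda_ks}$.*

*Proof.* The variable $\eta(t)$ is the increment over $[t-T,t]$ of the martingale
$$s\mapsto(1-J(t-T))\,\mathbf 1\{\text{no request in }(t-T,s]\}\,e^{-\lambda(t-s)} .$$
The variable $\nu(t)$ is the compensated sum of $I(s-)\mathbf 1\{\text{mark}>t-s\}$ over requests at times $s\le t$. Both are integrals of predictable processes against the compensated marked Poisson process of that content. This gives the zero means, the absence of correlation and the bound on $\mathbb E\nu^2$.

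Conditioning at time $t-T$ gives
$$\mathbb E\eta^2\le(1-e^{-\lambda T})\,\mathbb E(1-J)\le 1-I^\circ-J^\circ+e_k .$$
Summing and using (2) gives the first bound.

The stationary indicator $W(\cdot,T)$ can fall, and $J$ can rise, only at a request. Each therefore changes over a time $s$ with probability at most $2\lambda s$. Finally, $\lambda h*I$ is $\lambda$-Lipschitz. These facts give the increment bounds. ∎

When $T=T_C$ we have $\sum_kX_k(t)=0$, because the CS always holds $C$ contents. Put $Z=\sum_kM_k$ and, from now on, $N=\sum_kN_k$. Lemmas 1 and 2 give
$$Z+\sum_k\Gamma_k*M_k=-N,\qquad |Z|=\sum_k|M_k|, \tag{6}$$
$$\sum_ke_k=\sum_k|\mathbb EX_k|\le\mathcal E:=\sum_k\|R_k\|\,\mathbb E|M_k| . \tag{7}$$

### B. Accuracy with Random Delays

**Theorem 1.** *Let requests be independent Poisson processes with arbitrary rates. Suppose that one of the following holds for some $q>0$.*

*(a) All delays are exponential with rate $q$. Put $\theta=1-2/e$.*

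*(b) All delays have hazard rate at least $q$, meaning that $e^{qt}h_k(t)$ is nonincreasing, and $qT_C>2/e$. Put $\theta=1-2/(eqT_C)$.*

*Then, for an absolute constant $c$,*
$$\sum_ke_k\le c\,\theta^{-4}\sqrt{C+\frac\Lambda q\Big(1+\frac{\lambda_{\max}}q\Big)} .$$

We take $T=T_C$. The kernel $\Gamma_k$ of a popular content can be arbitrarily large, so (6) is not a contraction. The next lemma shows that it becomes one after applying $d/dt+q$.

**Lemma 3.** *Under (a) or (b), equation (4) has a solution $R=1+\Gamma$ with $\Gamma$ an integrable function. There is a finite measure $B$ such that*
$$(\zeta+q)\hat\Gamma(\zeta)=\lambda-\hat B(\zeta),\qquad \|B\|+\theta q\|R\|\le q+\lambda . \tag{8}$$

*Proof.* In both cases we use $aT=\lambda Te^{-\lambda T}\le1/e$.

(a) Here $\hat h=1/(\zeta+q)$, and (4) reads $R*(1-\ell)=1$ with
$$\hat\ell(\zeta)=\frac{\lambda-ae^{-\zeta T}}{\zeta+q+\lambda}.$$
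Thus $\ell(t)=\lambda e^{-(\lambda+q)t}$ for $t<T$, and $\ell(t)=-a(1-e^{-qT})e^{-(\lambda+q)(t-T)}$ for $t\ge T$. Integrating,
$$1-\|\ell\|=\frac{q+a-2a(1-e^{-qT})}{q+\lambda}\ge\frac{a+\theta q}{q+\lambda}.$$
So $R=\sum_{j\ge0}\ell^{*j}$ exists and $(a+\theta q)\|R\|\le q+\lambda$. By (4), the identity in (8) holds with $B=aS*R$.

(b) The measure $Q=G-qh$ is nonnegative with mass $1-qD$, and $(\zeta+q)\hat h=1-\hat Q$. Since $2a+\theta q\le q$, we have $aD<1$. So $R$ exists and $\|R\|\le(1+\lambda D)/(1-aD)$.

By (4), $\Gamma=\lambda h-aS*h*R$. We may therefore take $B=\lambda Q+aS*(1-Q)*R$, and
$$\begin{aligned}\|B\|+\theta q\|R\|&\le\lambda(1-qD)+(2a+\theta q-aqD)\|R\|\\&\le\lambda(1-qD)+q(1+\lambda D)=q+\lambda .\qquad∎\end{aligned}$$

*Proof of Theorem 1.* By (8), for any bounded $F$ the function $\Gamma*F$ is Lipschitz and
$$(\Gamma*F)'+q\,\Gamma*F=\lambda F-B*F . \tag{9}$$
Let $t_0=1/(q+\lambda_{\max})$ and let $\tilde N(t)$ be the average of $N$ over $[t-t_0,t]$. By (6), the process
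$$V=-\tilde N-\sum_k\Gamma_k*M_k=Z+N-\tilde N$$
is bounded, stationary and Lipschitz. By (6) and (9),
$$V'+\sum_k(q+\lambda_k)M_k=\sum_kB_k*M_k-qN-\tilde N' .$$

Multiply by $\operatorname{sgn}V$ and take expectations. The first term vanishes because $\mathbb E|V|$ is constant. If $V$ and $Z$ have different signs, then $|Z|\le|N-\tilde N|$. Since all $M_k$ have the sign of $Z$,
$$\operatorname{sgn}V\sum_k(q+\lambda_k)M_k\ge\sum_k(q+\lambda_k)|M_k|-\frac2{t_0}|N-\tilde N| .$$
Together with the inequality in (8), this gives
$$\theta q\,\mathcal E\le q\|N(0)\|_2+\frac3{t_0}\sup_{0\le s\le t_0}\|N(s)-N(0)\|_2 . \tag{10}$$

It remains to bound the noise. Setting $\zeta=0$ in (8) gives
$$\theta\|R\|\le\hat R(0)=\frac{1+\lambda D}{1+aD}\le e^{\lambda T}.$$
The measure applied to $\nu$ in (5) therefore has norm at most $2/\theta$. By (8) and (9), we also have $q\|R\|\le(q+\lambda)/\theta$ and $\|(\Gamma*\eta)'\|_2\le2(q+\lambda)\|\eta\|_2/\theta$.

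As $D_k\le1/q$, Lemma 2 shows that, for $s\le t_0$, both $q\|N_k(0)\|_2$ and $\|N_k(s)-N_k(0)\|_2/t_0$ are at most
$$\theta^{-1}\Big(2(q+\lambda_k)\|\eta_k\|_2+9\sqrt{\lambda_k/t_0}\Big).$$
The $N_k$ are centred and uncorrelated, so squared norms add. Using $|\eta_k|\le1$, Lemma 2 and (7) in (10), we obtain
$$\mathcal E\le c\,\theta^{-2}\sqrt{C+\mathcal E+\Lambda(q+\lambda_{\max})/q^2}.$$
Solving for $\mathcal E$, with $C\ge1$, proves the theorem. ∎

### C. Zipf Popularity and Light Aggregation

**Corollary 1.** *Let popularity be Zipf with fixed exponent $\alpha\in[0,1)$. Let delays be exponential with common mean $D$, and let $\Lambda D=O(K)$. Then, uniformly in $C$, the errors in the three overall probabilities are $O(K^{-(1-\alpha)^2/2})$.*

*Proof.* We have $\lambda_{\max}D=O(K^\alpha)$, so $\sum_ke_k\le m$ for an integer $m=O(K^{(1+\alpha)/2})$. Since $e_k\le1$, the weighted error is at most the total popularity of the top $m$ contents. This is $O((m/K)^{1-\alpha})$. ∎

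The condition $\Lambda D=O(K)$ allows a typical content to receive several requests during a download. When aggregation is light, no condition on the delay laws is needed.

**Proposition 1.** *If $\lambda_kD_k\le1/4$ for all $k$, then for arbitrary delay laws $\sum_ke_k\le c\sqrt{C+\sum_k\lambda_kD_k}$, with $c$ absolute.*

*Proof.* Solving (4) by a Neumann series gives $\|\Gamma_k\|\le2/3$. By (6), $\mathbb E|Z|\le3\|N\|_2$, so $\mathcal E\le5\|N\|_2$. Lemma 2 gives $\|N\|_2^2\le c(C+\mathcal E+\sum_k\lambda_kD_k)$. Solve for $\mathcal E$. ∎

## V. Failure with Constant Delays

**Theorem 2.** *Let $\Phi>1$ and $T\in\{7,13,19,\dots\}$. There are three content classes, each with its own Poisson rate and its own constant delay in $(0,6]$, and positive constants $m_0,\dots,m_3,\varepsilon$, with the following property. With $\lfloor nm_i\rfloor$ contents in class $i$ and capacity $C=\lfloor nm_0\rfloor$, the stationary systems satisfy*
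$$\lim_{n\to\infty}T_C=T,\qquad\liminf_{n\to\infty}\frac{p_{fwd}}{p_{fwd}^\circ}\ge\Phi,$$
*and $p_{fwd}^\circ$ has a positive limit. Moreover, $\mathbb P(U<T-\varepsilon/2)$ and $\mathbb P(U>T)$ stay bounded away from zero as $n\to\infty$. Thus $U$ does not concentrate at any value.*

**Corollary 2.** *Replace the delays in these systems by exponential delays with the same means. The ratio of the original forwarding rate to the new one has lower limit at least $\Phi$.*

*Proof.* The prediction is unchanged. Theorem 1(b) applies to the new systems with $q=1/6$ and gives $\sum_ke_k=O(\sqrt n)$. For them, $p_{fwd}/p_{fwd}^\circ\to1$. ∎

### A. System Configuration

The parameters $g,\kappa,H,L$ are chosen in this order, and then $n\to\infty$. We put $\varepsilon=H^{-2}$. Subscripts now denote classes.

| Class $i$ | Rate $\lambda_i$ | Delay $D_i$ | Size $m_i$ |
|---|---|---|---|
| 1 | $\kappa$ | $1$ | $(e^{\kappa T}+\kappa)/\kappa$ |
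| 2 | $H$ | $6$ | $g\varepsilon(e^{HT}+6H)$ |
| 3 | $L$ | $L^{-2}$ | $e^{L(T-\varepsilon)}$ |

An evicted content of class 2 returns almost exactly 6 time units later. Any eviction pattern of period 6 thus nearly reproduces itself. Class 1 responds to this pattern with a lag that amplifies it. Class 3 has almost no contents older than $T-\varepsilon$ and very many that are slightly younger. It stops $U$ from falling below that level, at the price of a burst of forwarded requests.

Let $y_i(t)$, $j_i(t)$ and $w_i(t,u)$ be the sums of $I_k$, $J_k$ and $W_k$ over class $i$, divided by $n$. Normalize $M_i,X_i,\eta_i,\nu_i$ in the same way. Let $y_i^\circ$ and $j_i^\circ$ be $m_i$ times the values (1), so that
$$y_1^\circ=1/\kappa,\qquad y_2^\circ=g\varepsilon,\qquad y_3^\circ\le e^{-L\varepsilon}.$$
Set $m_0=\sum_i(m_i-y_i^\circ-j_i^\circ)$. Then $T_C\to T$ and
$$X_1+X_2+X_3=O(1/n),\qquad\sum_i(y_i+j_i)\le\Theta, \tag{11}$$
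where $\Theta$ does not depend on $H$, $L$ or $n$. The predicted forwarding rate divided by $n$ tends to
$$1+g/H+Ly_3^\circ\le3 \tag{12}$$
when $H\ge g$ and $L$ is large.

We study the bounded processes
$$x=-M_1/\varepsilon,\qquad b=y_3/\varepsilon\ge0,\qquad f=x+\varphi*x,\quad\text{where }\varphi=\Gamma_1+gh_2 .$$
We will see that $x$ is close to $(U-T)/\varepsilon$ and that $f$ is close to $b$. Class 3 forwards requests at rate $nL\varepsilon\,\mathbb Eb$. Our task is to bound $\mathbb Eb$ from below independently of $L$.

### B. An Unstable Mode

Let $\Delta=1+\hat\varphi$.

**Lemma 4.** *There are $g>0$, $\gamma\in(0,1/2)$ and $c_0\ge1$ such that, for every $d>0$, some $\kappa\in(0,1/2]$ has the following properties.*

*(i) $\|\Gamma_1\|\le1/2$ and $|\varphi(t)|\le c_0e^{-t}$.*

*(ii) $\Delta$ has a simple zero $z=\mu+\mathrm i\omega$ with $0<\mu\le d^2$ and $1\le\omega\le2$. The number $\xi=2/\Delta'(z)$ satisfies $|\xi|\le c_0$ and $\operatorname{Re}\xi\ge1/c_0$.*

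*(iii) There is a real function $\rho$ on $[0,\infty)$ with $|\rho(t)|\le c_0e^{-\gamma t}$ such that, for every bounded real $x$ and $f=x+\varphi*x$,*
$$x=f+\rho*f+\operatorname{Re}A,\qquad A(t)=-\xi\int_t^\infty e^{z(t-s)}f(s)\,ds . \tag{13}$$
*Furthermore,*
$$A'=zA+\xi f,\qquad|A(t)|\le c_0\int_0^\infty e^{-s}|x(t-s)|\,ds . \tag{14}$$

*Proof.* Take $\kappa=\beta/g$ with $\beta\in[1,2]$ and $g$ large. By (4),
$$\Gamma_1=(\kappa-a_1S)*h_1*\sum_{j\ge0}(-a_1S*h_1)^{*j}.$$
The series converges in the norm $\int e^t|\cdot|$. Hence $|\Gamma_1(t)|=O(\kappa)e^{-t}$, which gives (i). Uniformly on $\operatorname{Re}\zeta>-1$, the same formula gives
$$\frac{\zeta\Delta(\zeta)}g=1-e^{-6\zeta}+\frac\zeta g+\frac{\beta P(\zeta)}{g^2}+O(g^{-3}), \tag{15}$$
where $P(\zeta)=(1-e^{-\zeta})(1-e^{-T\zeta})$.

A zero with $\operatorname{Re}\zeta\ge0$ satisfies
$$1+|\zeta|^2/g^2\le|1+\zeta/g|^2\le1+O(g^{-2}),$$
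so it is $O(1)$. It then lies within $O(1/g)$ of a point $\mathrm i\omega_m$, where $\omega_m=\pi m/3$ and $m$ is a bounded integer. By Rouché's theorem, (15) has exactly one zero $z_m$ near each such point. This zero is simple and continuous in $\beta$. The zero $z_0=0$ comes from the factor $\zeta$ and is not a zero of $\Delta$.

Move $e^{-6z_m}$ to the other side of the equation and take squared moduli. This gives
$$\operatorname{Re}z_m=-\frac{\omega_m^2+2\beta\operatorname{Re}P(\mathrm i\omega_m)}{12g^2}+O(g^{-3}).$$
Since $T\equiv1\pmod 6$,
$$\operatorname{Re}P(\mathrm i\omega_m)=2\cos^2\omega_m-2\cos\omega_m\ge-\tfrac12,$$
with equality for $m=\pm1$. For $|m|\ge2$ we have $\omega_m^2>4$, so $\operatorname{Re}z_m<0$. For $m=1$ the leading term is $(\beta-\pi^2/9)/(12g^2)$, which is negative at $\beta=1$ and positive at $\beta=2$.

Let $\beta_0$ be the largest value at which $\operatorname{Re}z_1=0$. Differentiating (15) at $z_1$ and using $e^{-6z_1}=1+z_1/g+O(g^{-2})$, we find
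$$\Delta'(z_1)=\frac{6g+1}{z_1}+6+O(1/g).$$
At $\beta_0$ this has positive real part. Now fix $g$. Taking $\beta$ slightly above $\beta_0$ gives (ii), with constants independent of $d$.

On $\operatorname{Re}\zeta\ge-1/2$ we have $\hat\varphi(\zeta)=O(1/|\zeta|)$. We can thus choose $\gamma$ so that, for all $\beta$ near $\beta_0$, the only zeros of $\Delta$ in $\operatorname{Re}\zeta\ge-\gamma$ are $z$ and $\bar z$, and $|\Delta|$ is uniformly bounded below on the boundary line.

Write $1/\Delta=1-\hat\varphi+\hat\varphi^2/\Delta$. The last term is integrable on that line. Moving its inversion contour there gives
$$\frac1{\Delta(\zeta)}=1+\hat\rho(\zeta)+\frac{\xi/2}{\zeta-z}+\frac{\bar\xi/2}{\zeta-\bar z},$$
with $|\rho(t)|\le c_0e^{-\gamma t}$ uniformly in $\beta$. On the imaginary axis, the right side is the Fourier transform of the finite measure
$$\mathcal G=1+\rho-\operatorname{Re}(\xi e^{zt})\mathbf 1_{\{t<0\}} .$$
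Hence $x=\mathcal G*f$, which is (13).

Differentiating the definition of $A$ gives the first part of (14). Since $\Delta(z)=0$, the values of $x$ after time $t$ contribute nothing to $A(t)$. The earlier values contribute at most the stated amount, by (i), after increasing $c_0$. ∎

We fix $d$ small in terms of $c_0$ and $\gamma$, as required in Lemma 7 below, and fix the corresponding $\kappa$. From now on, constants in $O(\cdot)$ may depend on $T,g,\kappa$ but not on $H,L,n$.

### C. Reduction to One Equation

We will need to perturb the system slightly. For $\delta\in[0,1]$, let $\mathbb P_\delta$ be the law under which the system is stationary until time $0$ and the rate of class 2 is $H(1+\varepsilon\delta)$ during $[0,1]$. All other rates are unchanged, so $\mathbb P_0=\mathbb P$. Write $\lambda_i(t)$ for the resulting rates and put
$$\tilde j_i(t)=\int_{t-D_i}^t\lambda_i(s)y_i(s)\,ds,\qquad\tilde w_i(t,u)=e^{-\int_{t-u}^t\lambda_i(s)ds}\,\big(m_i-\tilde j_i(t-u)\big).$$
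Call $t$ *$\sigma$-regular* if
$$|j_i(t)-\tilde j_i(t)|\le\sigma,\quad|w_i(t,u)-\tilde w_i(t,u)|\le\sigma\qquad(i=1,2,\ |u-T|\le1),$$
$$j_3(t)\le\sigma,\qquad w_3(t,T-\varepsilon+\sigma)\le\sigma,\qquad U(t)\ge T-\varepsilon-\sigma .$$

For fixed $H$, a property of times holds *with overwhelming probability* if there is $r>0$, **independent of $L$**, with the following property. For all large $L$, and then all large $n$, the probability that it fails somewhere in a given unit interval is at most $e^{-rn}$ under every $\mathbb P_\delta$.

**Lemma 5.** *For every $\sigma\in(0,1)$, times are $\sigma$-regular with overwhelming probability.*

*Proof.* The delays are constant, so $nj_i(t)$ counts the class $i$ requests forwarded in $(t-D_i,t]$. These have intensity $n\lambda_i(t)y_i(t-)$, which is at most $2nH\Theta$ for $i=1,2$. The exponential martingale inequality for counting processes gives the first condition.

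For fixed $s<t$, given the past at $s$, the variable $nw_i(t,t-s)$ is binomial. It has $\lfloor nm_i\rfloor-nj_i(s)$ trials and success probability $\exp(-\int_s^t\lambda_i)$. For $i=1,2$, apply Hoeffding's inequality on a finite grid of pairs $(s,t)$. The variable is monotone in $s$ and in $t$, while $\tilde w_i$ is Lipschitz with a constant independent of $L$ and $n$. A fine enough grid gives the second condition.

For class 3, the number of requests forwarded in an interval of length $2L^{-2}$ is dominated by a Poisson variable of mean $2n\Theta/L$. For large $L$, it exceeds $n\sigma$ with probability at most $e^{-n\sigma}$. A union bound over $O(L^2)$ intervals handles $j_3$.

Finally, take a grid of mesh $\sigma/4$. A window of length $T-\varepsilon+\sigma$ contains a grid window whose class 3 binomial variable has mean at most $ne^{-L\sigma/2}$. A window of length $T-\varepsilon-\sigma$ is contained in one whose variable has mean at least $\frac n2e^{L\sigma/2}$. Chernoff bounds, with exponents uniform in large $L$, give
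$$w_3(t,T-\varepsilon+\sigma)\le\sigma,\qquad w_3(t,T-\varepsilon-\sigma)>\Theta .$$
Since $w_3(t,U(t))=y_3(t)\le\Theta$, the bound on $U$ follows. ∎

Let $\chi(t)$ be the length of $[t-T,t]\cap[0,1]$, and let $\psi=-gh_2*\chi$. Then $\psi$ is supported in $[0,T+7]$. Since $\operatorname{Re}z>0$,
$$\hat\psi(z)=-gz^{-3}(1-e^{-6z})(1-e^{-Tz})(1-e^{-z})\ne0 . \tag{16}$$
Also put $x^\sharp(t)=|x(t)|+\int_0^\infty e^{-s}|x(t-s)|\,ds$.

**Lemma 6.** *There is $c_1$ such that the following holds for all large $H$, with $\vartheta=c_1/H$. For every $\sigma>0$, with overwhelming probability,*
$$x^\sharp\le c_1,\qquad|f-b-\delta\psi|\le\vartheta(x^\sharp+\delta)+\sigma, \tag{17}$$
$$x\ge-1-\vartheta,\qquad b\le\sigma\ \text{ if }\ x>-1+\vartheta . \tag{18}$$

We call a time satisfying (17) and (18) *$(\sigma,\delta)$-good*.

*Proof.* By Lemma 5, it suffices to prove these inequalities at $t$ when all times in $[t-t_0,t]$ are $\sigma'$-regular, for suitable $t_0$ and $\sigma'$ independent of $L$.

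Write $o(1)$ for terms that vanish uniformly as $\sigma'\to0$ and $t_0,L,n\to\infty$, with $H$ fixed. An estimate proved at $t$ also holds on $[t-t_0/2,t]$. The processes we convolve are bounded independently of $L$ and $n$. Estimates may therefore be convolved with a fixed finite measure at the cost of another $o(1)$. Lemma 1 is pathwise, so it remains valid under $\mathbb P_\delta$ with the unperturbed rates in its definitions.

*Step 1: $x$ is bounded.* Regularity gives $\eta_1,\nu_1=o(1)$ and $X_3=y_3+o(1)$. By (5) and (11),
$$x+\Gamma_1*x=b+X_2/\varepsilon+o(1). \tag{19}$$
Since $U\ge T-2\varepsilon$ and $H\varepsilon=1/H$,
$$y_2\le w_2(t,T-2\varepsilon)\le y_2^\circ(1+O(1/H)). \tag{20}$$
Using $j_2=\tilde j_2+o(1)$, we get $X_2\le(1+6H)y_2^\circ\,O(1/H)=O(\varepsilon)$.

The function $\tilde w_1$ is $O(1)$-Lipschitz in $u$, so $U\ge T-2\varepsilon$ also gives $x\ge-O(1)$. If $x>0$, then $U>T$ and $b=o(1)$. In every case, (19) and these bounds yield
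$$|x|\le|\Gamma_1|*|x|+O(1).$$
We have $\|\Gamma_1\|\le1/2$, and $|x|\le m_1/\varepsilon$ always. Iterating $\lceil\log_2(1/\varepsilon)\rceil$ times gives $x=O(1)$, and hence $x^\sharp=O(1)$.

*Step 2: $x$ measures $U$.* By (3) and Step 1, $y_1=y_1^\circ+O(\varepsilon)$. Thus $\tilde j_1=1+O(\varepsilon)$ and $\tilde j_1'=O(\varepsilon)$. As $\kappa(m_1-1)=e^{\kappa T}$,
$$\partial_u\tilde w_1(t,u)=-e^{-\kappa(u-T)}(1+O(\varepsilon))\qquad(|u-T|\le1).$$
Now $\varepsilon x=w_1(t,T)-w_1(t,U)$ is $O(\varepsilon)$, and $w_1$ is monotone in $u$. It follows that $U-T=O(\varepsilon)$ and
$$U-T=\varepsilon x\,(1+O(\varepsilon))+o(1). \tag{21}$$
With the class 3 regularity conditions, this proves (18).

*Step 3: class 2 responds linearly.* Both $\tilde j_2$ and $\tilde j_2'$ are $O(H)$, whereas $m_2$ is exponentially large in $H$. Hence $\partial_u\tilde w_2=-(g/H)(1+O(1/H))$ for $u-T=O(\varepsilon)$. From (20), (21) and regularity,
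$$\begin{aligned}
M_2/\varepsilon&=-(g/H)\,\big(x+O(|x|/H)\big)+o(1),\\
\eta_2/\varepsilon&=-(g/H)\,\big(\delta\chi+O(\delta/H)\big)+o(1),\\
\nu_2/\varepsilon&=O(\delta/H)+o(1).
\end{aligned}$$
Since $a_2=He^{-HT}$, the Neumann series for (4) shows that $R_2-1-Hh_2$ is a function bounded by $O(1)e^{-t}$. Equation (5) now gives
$$X_2/\varepsilon=-gh_2*x+\delta\psi+O\big((x^\sharp+\delta)/H\big)+o(1).$$
Substituting in (19) proves (17). ∎

### D. Escape and No Return

Call $t$ *$\sigma$-quiet* if $\int_0^\infty e^{-\gamma s}|x(t-s)|\,ds\le\sigma$. The next lemma is deterministic. It says that a small perturbation of a quiet system starts an oscillation, and that the oscillation then persists.

**Lemma 7.** *For $d$ small enough, and then $H$ large enough, the following hold.*

*(a) Let $0\le\delta\le\vartheta$. Suppose $0$ is $\vartheta$-quiet and all times in $[0,t_2]$ are $(\vartheta,\delta)$-good. Once $|A|$ reaches $1/2$ in this interval, it stays at least $1/2$ until $t_2$.*

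*(b) Let $0<\delta\le\vartheta$ and $\sigma=\vartheta\delta$. There is an integer $t_1$, independent of $L$ and $n$, with the following property. If $0$ is $\sigma$-quiet and all times in $[0,t_1]$ are $(\sigma,\delta)$-good, then $|A|$ reaches $1/2$ in $[0,t_1]$.*

*Proof.* Here $c$ denotes constants depending only on $c_0$ and $\gamma$. We take $H$ so large that all terms $O(\vartheta)$ are much smaller than $\mu\le d^2$.

If $0$ is $\sigma$-quiet, then $A(0)=O(\sigma)$ by (14). By Lemma 4(i), negative times also contribute only $O(\sigma)$ to $x^\sharp(t)$ and to $(\rho*f)(t)$ for $t\ge0$.

Put $v=x-f=\operatorname{Re}A+\rho*f$ and $f_0=\max(0,-1-v)$. At a $(\vartheta,\delta)$-good time, (17) gives $f=b+O(\vartheta)$. By (18), either $x=-1+O(\vartheta)$, or $x>-1$ and $b\le\vartheta$. Since $b\ge0$, in both cases
$$f=f_0+O(\vartheta). \tag{22}$$

(a) Let $[0,t^*]$ be the maximal interval in $[0,t_2]$ on which
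$$|A|\le1+2d,\qquad|\rho*f|\le d/2 . \tag{23}$$
Both functions are continuous. We show that neither bound is attained, so that $t^*=t_2$.

On this interval $f_0\le3d$. Moreover, $f_0>0$ requires $\operatorname{Re}A<-1+d/2$, and hence $\arg A$ within $c\sqrt d$ of $\pi$. By (14),
$$|A|'=\mu|A|+\operatorname{Re}(\xi\bar A/|A|)\,f,\qquad(\arg A)'=\omega+\operatorname{Im}(\xi/A)\,f .$$
So $|A|$ changes at rate at most $cd$, and $A$ rotates at a speed in $[0.9,2.1]$ whenever $|A|\ge1/2$. In each unit interval, $f_0$ is therefore positive for a time at most $c\sqrt d$. Consequently
$$|\rho*f|\le cd^{3/2}+O(\vartheta)<d/2 .$$

Where $f_0>0$, we have $\operatorname{Re}(\xi\bar A/|A|)\le-\operatorname{Re}\xi+c\sqrt d\le-1/(2c_0)$. Thus
$$|A|'\le3d^2-f_0/(2c_0). \tag{24}$$
Suppose $|A(t^*)|=1+2d$. By (24), $t^*>8$ and $|A|\ge1+d$ on $[t^*-8,t^*]$. During that interval $A$ makes a full turn. For a time at least $\sqrt d/c$ we then have $\operatorname{Re}A\le-1-3d/4$, and so $f_0\ge d/4$. By (24),
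$$|A(t^*)|-|A(t^*-8)|\le24d^2-d^{3/2}/c<0,$$
which contradicts (23).

Hence (23) holds throughout $[0,t_2]$. When $1/4\le|A|\le3/4$, it gives $f_0=0$ and $|A|'\ge\mu/4-O(\vartheta)>0$. This proves (a).

(b) The bounds (23) again apply. While $|A|\le1/2$, they give $v\ge-3/4$. Then $x>-1+\vartheta$ by (22), and $b\le\sigma$ by (18). So (17) becomes
$$|f-\delta\psi|\le\vartheta(x^\sharp+3\delta).$$
Put $Y(t)=\delta+\max_{[0,t]}|A|$. By (13),
$$\sup_{[0,t]}x^\sharp\le O(Y(t))+O(\vartheta)\sup_{[0,t]}x^\sharp .$$
Therefore $x^\sharp=O(Y)$ and
$$A'=zA+\xi\delta\psi+O(\vartheta Y).$$

Let $t'=T+7$. Gronwall's inequality gives $Y(t')=O(\delta)$, and then
$$A(t')=\delta\,\xi e^{zt'}\hat\psi(z)+O(\vartheta\delta).$$
By (16), $Y(t')\le c_2|A(t')|$ for a constant $c_2$ independent of $H$ and $\delta$.

After $t'$ we have $\psi=0$. As long as $Y\le(2+c_2)|A|$, we get $|A|'\ge\mu|A|/2$. But while $|A|$ increases, $Y\le(1+c_2)|A|$. The growth therefore continues until $|A|=1/2$. As $|A(t')|\ge\delta/c_2$, this happens by time $t'+(2/\mu)\log(c_2/\delta)$. ∎

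### E. The Stationary Regime

*Proof of Theorem 2.* Fix $H\ge g$ so that Lemmas 6 and 7 apply, $c_0\vartheta<1/2$ and $12\vartheta\|\mathcal G\|\le1$. Let $r$ be the exponent given by Lemma 6 for tolerance $\vartheta$. Choose $\delta\in(0,\vartheta]$ with
$$m_2H\varepsilon^2\delta^2\le r/4,$$
and take $\sigma$ and $t_1$ from Lemma 7(b). None of these choices depends on $L$. Below, $L$ is large and fixed, and $n\to\infty$.

*Quiet times are rare.* Let $\mathcal A$ be the event that $0$ is $\sigma$-quiet and $|A|$ reaches $1/2$ in $[0,t_1]$. Let $m=\lceil e^{rn/2}\rceil$, and consider the $m$ translates of $\mathcal A$ by $0,t_1,\dots,(m-1)t_1$.

At a $\sigma$-quiet time $|A|<1/2$, by (14). If all times in $[0,mt_1]$ are $(\vartheta,0)$-good, Lemma 7(a) therefore allows at most one translate to occur. By stationarity,
$$m\,\mathbb P(\mathcal A)\le1+m^2t_1e^{-rn}\le1+4t_1 .$$
The Poisson likelihood ratio $d\mathbb P_\delta/d\mathbb P$ has second moment $\exp(\lfloor nm_2\rfloor H\varepsilon^2\delta^2)\le e^{rn/4}$. By the Cauchy–Schwarz inequality,
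$$\mathbb P_\delta(\mathcal A)^2\le e^{rn/4}\,\mathbb P(\mathcal A)\to0 .$$
The two laws agree before time $0$. Lemmas 6 and 7(b) thus give
$$\mathbb P(0\text{ is }\sigma\text{-quiet})\le\mathbb P_\delta(\mathcal A)+o(1)\to0 .$$
By Markov's inequality,
$$\liminf_{n\to\infty}\mathbb E|x|\ge\gamma\sigma . \tag{25}$$

*Class 3 is forwarded often.* Apply (17) under $\mathbb P$ with tolerance $\vartheta\gamma\sigma/2$. The processes are bounded, and $\mathbb Ex^\sharp=2\mathbb E|x|$. With (25), we obtain for large $n$
$$\mathbb E|f-b|\le3\vartheta\,\mathbb E|x| .$$
On the other hand, $x=\mathcal G*f$ gives $\mathbb E|f|\ge\mathbb E|x|/\|\mathcal G\|$. Since $b\ge0$, both $\mathbb Eb$ and $\mathbb Ef$ are at least $\mathbb E|f|-2\mathbb E|f-b|$. Hence, for large $n$,
$$\min(\mathbb Eb,\mathbb Ef)\ge\frac{\mathbb E|x|}{2\|\mathcal G\|}\ge b_0:=\frac{\gamma\sigma}{3\|\mathcal G\|} .$$
The constant $b_0$ does not depend on $L$. The true forwarding rate is at least $nL\varepsilon b_0$, while the predicted rate is at most $(3+o(1))n$ by (12). Any sufficiently large $L\ge3\Phi/(\varepsilon b_0)$ gives the required ratio.

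*The age $U$ does not concentrate.* We have $\mathbb Ef=\Delta(0)\,\mathbb Ex$ with $\Delta(0)>0$, and $x$ is bounded. So $\mathbb P(x>0)$ is bounded below, and $x>0$ implies $U>T$.

By Lemma 5, with probability tending to one, $U\ge T-\varepsilon/2$ implies $b\le b_0/2$. Since $b$ is bounded and $\mathbb Eb\ge b_0$, the probability that $U<T-\varepsilon/2$ is also bounded below. ∎

### F. Discussion

The failure in Theorem 2 occurs although requests are Poisson, equation (2) has a unique solution, and each finite system has a unique stationary regime. That solution is dynamically unstable, because constant delays let the shared store synchronize the evictions of independently requested contents.

The example is designed for proof. Its class sizes are enormous, its popularity law is far from Zipf, and the large error is relative to a very small forwarding probability. It does not contradict the agreement with simulation reported in [2] for Zipf popularity and one common constant delay. It does show that no theorem for constant delays can have the generality of the ZDD results.

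For one common constant delay, our results cover only the light aggregation regime of Proposition 1. Error bounds for renewal requests and for the filtered policy of [2] also remain to be found.

## VI. Conclusion

For an LRU store with a PIT and Poisson requests, the validity of the characteristic time approximation depends on the distribution of the download delays. With a common exponential delay, it satisfies an error bound for every popularity law. In particular, it is asymptotically exact for Zipf exponents below one when $\Lambda D=O(K)$.

With constant, content-dependent delays, it can underestimate upstream traffic by any factor in arbitrarily large systems. In those systems, exponential delays with the same means remove the discrepancy. Mean delays alone therefore do not determine the upstream traffic of a large router, even up to a constant factor.

## References

[1] V. Jacobson, D. K. Smetters, J. D. Thornton, M. F. Plass, N. H. Briggs and R. L. Braynard, "Networking named content," *ACM CoNEXT*, 2009.

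[2] M. Ahmadi, J. Roberts, E. Leonardi and A. Movaghar, "Impact of traffic characteristics on request aggregation in an NDN router," arXiv:1903.06419, 2019. See also "On the effectiveness of the PIT in reducing upstream demand in an NDN router," *Performance Evaluation*, vol. 138, 2020.

[3] M. Dehghan, B. Jiang, A. Dabirmoghaddam and D. Towsley, "On the analysis of caches with pending interest tables," *ACM ICN*, 2015.

[4] A. Dabirmoghaddam, M. Dehghan and J. J. Garcia-Luna-Aceves, "Characterizing Interest aggregation in content-centric networks," *IFIP Networking*, 2016. arXiv:1603.07995.

[5] H. Dai, B. Liu, H. Yuan, P. Crowley and J. Lu, "Analysis of tandem PIT and CS with non-zero download delay," *IEEE INFOCOM*, 2017.

[6] R. Fagin, "Asymptotic miss ratios over independent references," *J. Computer and System Sciences*, vol. 14, 1977.

[7] H. Che, Y. Tung and Z. Wang, "Hierarchical Web caching systems: modeling, design and experimental results," *IEEE JSAC*, vol. 20, 2002.

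[8] C. Fricker, P. Robert and J. Roberts, "A versatile and accurate approximation for LRU cache performance," *ITC*, 2012. arXiv:1202.3974.

[9] R. Hirade and T. Osogami, "Analysis of page replacement policies in the fluid limit," *Operations Research*, vol. 58, 2010.

[10] B. Jiang, P. Nain and D. Towsley, "On the convergence of the TTL approximation for an LRU cache under independent stationary request processes," *ACM TOMPECS*, vol. 3, 2018. arXiv:1707.06204.

[11] K. Elsayed and A. Rizk, "On the impact of network delays on time-to-live caching," arXiv:2201.11577, 2022.

[12] N. Atre, J. Sherry, W. Wang and D. S. Berger, "Caching with delayed hits," *ACM SIGCOMM*, 2020.

[13] M. Benaïm and J.-Y. Le Boudec, "A class of mean field interaction models for computer and communication systems," *Performance Evaluation*, vol. 65, 2008.

[14] J.-W. Cho, J.-Y. Le Boudec and Y. Jiang, "On the asymptotic validity of the decoupling assumption for analyzing 802.11 MAC protocol," *IEEE Trans. Information Theory*, vol. 58, 2012.

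[15] G. Zames and P. L. Falb, "Stability conditions for systems with monotone and slope-restricted nonlinearities," *SIAM J. Control*, vol. 6, 1968.

[16] G. Gripenberg, S.-O. Londen and O. Staffans, *Volterra Integral and Functional Equations*. Cambridge University Press, 1990.

[17] M. I. Freidlin and A. D. Wentzell, *Random Perturbations of Dynamical Systems*. Springer, 1984.
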